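\documentclass{amsart}
\usepackage{amssymb,bm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\bbT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ss}{\mathscr S}
\newcommand{\Bb}{\mathscr B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[One fast orthogonal transform for positive and negative orders]{Diagonal preconditioning on unstructured shape regular meshes: one fast orthogonal transform for positive and negative orders}
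\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For continuous finite elements of fixed degree on conforming, uniformly shape regular simplicial partitions of a Lipschitz polytope, an orthogonal matrix is constructed that can be applied in linear complexity. After scaling with a positive lumped mass matrix, it diagonalizes the Gram matrices of all $H^s$-norms with $|s|\le 1$, up to uniform spectral equivalence. No refinement hierarchy or grading condition is needed. The result holds for discontinuous elements when $s \le 0$, and on compact connected Lipschitz manifolds when $|s|\le\sigma$ for a fixed $\sigma<1$, which includes the boundary element case $s=\pm\frac12$. For smoother spaces on a polytope, without boundary conditions and under a local moment condition, it extends to higher orders after a local change of basis.
\end{abstract}

\maketitle

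\section{Introduction}
The subject of this paper is the uniform preconditioning of operators of positive and negative order, discretized by finite or boundary elements on partitions that come without a refinement history.

Let $(\Ss_\tria)_{\tria\in\bbT}$ be spaces of continuous piecewise polynomials of fixed degree w.r.t.~conforming, uniformly shape regular simplicial partitions of a $d$-dimensional domain $\Omega$. We equip $\Ss_\tria$ with a local basis that sums to one and has positive lumped masses, such as the hat functions, and we divide each function by the square root of its lumped mass. Let $\bm A_s$ be the Gram matrix of this scaled basis in $H^s(\Omega)$. Within the framework of operator preconditioning~\cite{SW98,Hip06}, Stevenson and van Veneti\"e~\cite{SvV22} proved the uniform spectral equivalence
\begin{equation}\label{eq:svv}
\bm A_s^{-1}\eqsim \bm A_{-s}\qquad(|s|\le1).
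\end{equation}
Their result needs no hierarchy and no bound on the grading. It does leave the task of applying the matrix of opposite order, which in general is dense.

Relation~\eqref{eq:svv} is the one satisfied by the powers of a single matrix. We show that the $\bm A_s$ have a common approximate eigenbasis with a \emph{fast} transform. For a Lipschitz polytope $\Omega$, we construct an \emph{orthogonal} matrix $\bm U_\tria$ and a positive \emph{diagonal} matrix $\bm\Lambda_\tria$, both independent of $s$, such that
\begin{equation}\label{eq:goal}
\bm A_s\eqsim \bm U_\tria\bm\Lambda_\tria^{-2s}\bm U_\tria^\top\qquad(|s|\le1),
\end{equation}
uniformly in $\tria$ and $s$. Up to a signed permutation, $\bm U_\tria$ is a product of $\mathcal O(\#\tria)$ Givens rotations (Theorem~\ref{thm:main}). Homogeneous Dirichlet conditions on all of $\partial\Omega$ may be imposed.

Inverting~\eqref{eq:goal} gives back~\eqref{eq:svv}. It also gives a uniform preconditioner of linear cost for each of these orders, in which no opposite order operator appears. Since one transform serves all $s$, sums of operators of different orders are preconditioned uniformly in their weights.

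For discontinuous elements,~\eqref{eq:goal} holds for $s\in[-1,0]$. On a compact connected Lipschitz manifold, both results hold with $|s|\le1$ replaced by $|s|\le\sigma$, for any fixed $\sigma<1$ (Theorem~\ref{thm:manifold}). In particular, the piecewise constants on a shape regular surface mesh have an $L_2$-orthonormal wavelet basis, with a fast transform, in which a diagonal matrix uniformly preconditions the Single Layer operator. Finally, for $H^m$-conforming spaces on a polytope, without boundary conditions and subject to a local moment condition, a local change of basis yields~\eqref{eq:goal}, and so~\eqref{eq:svv}, for $|s|\le m$ (Theorem~\ref{thm:higher}).

Earlier multi-level results that cover both signs of $s$ use nested partitions. We mention the norm equivalences of~\cite{BPV00} for quasi-uniform hierarchies, and the finite element wavelets of~\cite{DS99} for uniform refinements. The linear complexity preconditioner of~\cite{SvV21} requires newest vertex bisection. On unstructured partitions, auxiliary space methods~\cite{Xu96,GWX16} precondition second order problems at (nearly) linear cost, but they do not produce a basis.

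The closest construction is that of Tausch and White~\cite{TW03}, continued in the work on samplets~\cite{HM22,GMQ26}. It gives a fast orthogonal transform on unstructured partitions. Its wavelets are of Haar type, however, and the Haar system is stable only for $|s|<\frac12$, which just misses the boundary element case~\cite{Osw98}. Regular orthonormal wavelets~\cite{AH13} and Parseval frames~\cite{BDK20} exist on very general spaces, but they do not span a prescribed finite element space. We know of no earlier basis with a linear cost transform that is uniformly stable in $H^{-1/2}$ on general shape regular partitions.

We use several known ideas. The biorthogonalization by bubbles is taken from~\cite{SvV20,SvV22}, and lumped scalar products were used to construct wavelets in~\cite{Ste98}. Our coarse spaces are partition of unity spaces~\cite{MB96}. We turn their prolongations into isometries by storing the norm defect in additional bubbles. This is a local form of the dilation of a contraction~\cite{Hal50}, and it is related to the enrichment in~\cite{DGH96}. As in~\cite{HT14}, regularity is gained from a large ratio between consecutive scales.

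\subsection{Notation}
The symbols $\lesssim$, $\gtrsim$ and $\eqsim$ hide constants that may depend on the domain, the shape regularity, and fixed parameters such as the polynomial degree. They never depend on $\tria$, on a level, or on $s$. For symmetric matrices they refer to the quadratic forms. The $L_2$-scalar product is $\langle\cdot,\cdot\rangle$. Collections of functions are viewed as column vectors, so that $\bm u^\top\Phi=\sum_\nu u_\nu\phi_\nu$ and $\langle v,\Phi\rangle=(\langle v,\phi_\nu\rangle)_\nu$. The Euclidean norm is $|\cdot|$, and $\cP_k$ is the space of polynomials of degree at most $k$. The subscript $\tria$ is mostly dropped.

\section{Construction of $\bm U_\tria$ in the domain case}\label{sec:domain}
Let $\Omega\subset\R^d$ be a connected Lipschitz polytope, w.l.o.g.~of diameter $2$, and let $\gamma\in\{\emptyset,\partial\Omega\}$. For integer $k\ge0$, we write $H^k$ for $H^k(\Omega)$ when $\gamma=\emptyset$, and for $H^k_0(\Omega)$ otherwise. We fix an integer $m\ge1$, the main case being $m=1$. Using complex interpolation, we set
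\[
H^s:=[L_2(\Omega),H^m]_{s/m},\qquad H^{-s}:=(H^s)'\qquad(0\le s\le m).
\]
The norm of $H^s$ is denoted by $\|\cdot\|_s$. Furthermore, we put
\[
\sigma:=m,\qquad r:=m+1,\qquad \cP:=\cP_{r-1}.
\]
Other choices will be made in Sect.~\ref{sec:manifold}. The proofs use only that $0<\sigma\le m\le r$, $\sigma<r$ and $\cP_{m-1}\subseteq\cP$, together with the following standard facts. First, with equivalent norms,
\begin{equation}\label{eq:interp}
H^\sigma=[L_2(\Omega),H^r]_{\sigma/r,2},
\end{equation}
see~\cite[Sect.~4]{CHM15}. Second, let $B(x,t):=\{y\in\Omega:|x-y|<t\}$, where $x\in\overline\Omega$ and $0<t\lesssim1$. For any fixed $C\geq1$,
\begin{equation}\label{eq:inverse}
|B(x,t)|\eqsim t^d,\qquad \sum_{k=0}^r t^k\|q\|_{H^k(B(x,Ct))}\lesssim\|q\|_{L_2(B(x,t))}\quad(q\in\cP).
\end{equation}
Third, for some fixed $C$ and each $f\in H^r$, the Bramble--Hilbert and Friedrichs inequalities give a $q\in\cP$ with
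\begin{equation}\label{eq:BH}
\sum_{k=0}^r t^k\|f-q\|_{H^k(B(x,t))}\lesssim t^r\|f\|_{H^r(B(x,Ct))},\quad\text{where } q=0\text{ if }\dist(x,\gamma)\le t.
\end{equation}

Let $\bbT$ be a family of conforming, uniformly shape regular partitions of $\Omega$ into $d$-simplices. Two elements are \emph{adjacent} when their closures meet, and this defines a \emph{graph distance} on $\tria$. Adjacent elements have comparable diameters $h_T$, which for $d=1$ is an assumption. Non-adjacent elements satisfy $\dist(T,T')\gtrsim h_T$. Indeed, the sum of the hat functions of the vertices of $T$ equals $1$ on $T$, vanishes on $T'$, and has Lipschitz constant $\lesssim h_T^{-1}$. The $1$-Lipschitz function
\[
h(x):=\min_{T\in\tria}\big(h_T+\dist(x,T)\big)
\]
therefore satisfies $h\eqsim h_T$ on each $T$.

A \emph{patch} $P$ around $T$ is the union of all elements within some uniformly bounded graph distance of $T$. Patches have bounded overlap. For $v\in H^m$ there is a $q\in\cP_{m-1}$ with
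\begin{equation}\label{eq:BHpatch}
h_T^{-m}\|v-q\|_{L_2(P)}+\|v-q\|_{H^m(P)}\lesssim\|v\|_{H^m(P)},
\end{equation}
where $q=0$ if $P$ has a face in $\gamma$, cf.~\cite{SZ90}. We say that an identity holds \emph{away from $\gamma$} when it holds beyond some fixed graph distance from the elements that touch $\gamma$.

\subsection{Cells and local bases}\label{sec:bases}
For a fixed integer $L$, select a maximal set of elements, called centers, with mutual graph distances larger than $2L$. Assign each element to a nearest center. The union of the elements assigned to one center is a \emph{cell} $\omega$. It contains all elements within distance $L$ of its center, and none beyond distance $2L$. Hence
\begin{equation}\label{eq:cell}
\diam\omega\le C_0h_\omega,\qquad|\omega|\eqsim h_\omega^d,\qquad\text{where } h_\omega:=\min_{\overline\omega}h,
\end{equation}
and $h\eqsim h_\omega$ on $\omega$. A cell is \emph{interior} when $\overline\omega\cap\gamma=\emptyset$.

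We assume that $\tria$ has graph diameter at least $2L$, so that each cell contains a shortest path of length $L$ starting at its center. The remaining partitions have boundedly many elements, all of size $\eqsim1$. For those, the norm equivalences below hold with identity matrices.

Let $N$ be an index set. Each $\nu\in N$ is attached to an element $T_\nu$, with boundedly many indices per element. We set $N_\omega:=\{\nu:T_\nu\subset\omega\}$ and $\bm h:=\diag(h_{T_\nu})$. For $k\in\{0,m\}$, a collection $\Xi=\{\xi_\nu:\nu\in N\}\subset H^k$ is called \emph{$k$-local} when each $\xi_\nu$ is supported in a patch around $T_\nu$, and
\[
\|\xi_\nu\|_0+h_{T_\nu}^k\|\xi_\nu\|_k\lesssim1.
\]

We consider spaces $\Ss_\tria$ with a basis $\Phi=\{\phi_\nu:\nu\in N\}$ that has the following properties.
\begin{enumerate}
\item[(A1)] $\Phi$ is $0$-local, and it has an $m$-local biorthogonal collection $\widetilde\Phi$.
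\item[(A2)] For $q\in\cP_{m-1}$, it holds that $\langle q,\Phi\rangle^\top\Phi=q=\langle q,\Phi\rangle^\top\widetilde\Phi$ away from $\gamma$.
\item[(A3)] Each interior cell has $\#N_\omega\ge\dim\cP$, and for some $\varrho_\omega\eqsim1$,
\[
\sum_{\nu\in N_\omega}\langle q,\phi_\nu\rangle^2=\varrho_\omega\|q\|^2_{L_2(\omega)}\qquad(q\in\cP_{m-1}).
\]
\end{enumerate}
By biorthogonality, (A2) implies that $\langle q,\widetilde\phi_\nu\rangle=\langle q,\phi_\nu\rangle$ away from $\gamma$.

The collection $\widetilde\Phi$ is used only in the analysis, and it can be found as in~\cite{SvV22}. Let $\Theta$ and $\Xi$ be $m$-local, with $\Theta$ biorthogonal to $\Phi$, and with $\langle q,\Phi\rangle^\top\Xi=q$ away from $\gamma$ for $q\in\cP_{m-1}$. Then
\begin{equation}\label{eq:dual}
\widetilde\phi_\nu:=\xi_\nu+\theta_\nu-\sum_{\nu'\in N}\langle\xi_\nu,\phi_{\nu'}\rangle\theta_{\nu'}
\end{equation}
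defines an $m$-local collection that is biorthogonal to $\Phi$ and satisfies the second identity in (A2).

For $m=1$, our two main examples are the following.
\begin{enumerate}
\item[(C)] $\Ss_\tria$ consists of the continuous piecewise polynomials of degree $\ell\ge1$ that vanish on $\gamma$. With $\{\varphi_\nu\}$ its Bernstein basis, $\phi_\nu:=\langle\1,\varphi_\nu\rangle^{-1/2}\varphi_\nu$.
\item[(D)] $\Ss_\tria$ consists of all piecewise polynomials of degree $\ell\ge0$. The basis $\Phi$ is element-wise $L_2$-orthonormal, and it contains the functions $|T|^{-1/2}\1_T$.
\end{enumerate}
In both cases $T_\nu$ is any element in the support of $\phi_\nu$.

\begin{lemma}\label{lem:examples}
For $m=1$ and $L\geq2\dim\cP$, the bases {\rm(C)} and {\rm(D)} satisfy {\rm(A1)--(A3)}. The basis {\rm(C)} is moreover $1$-local.
\end{lemma}
\begin{proof}
The Bernstein functions have integrals $\eqsim h_{T_\nu}^d$, and they sum to $\1$ away from $\gamma$. This gives the locality of (C) and the first identity in (A2). For (D) both are immediate.

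The members of $\Phi$ that do not vanish on $T_\nu$ are uniformly linearly independent there. So a $1$-local biorthogonal $\Theta$ exists, with $\theta_\nu$ a polynomial of degree $\ell$ times the element bubble of $T_\nu$. For (C), apply~\eqref{eq:dual} with $\Xi=\Phi$. For (D), let $\lambda_z$ be the hat function of a vertex $z$, and $n_z$ the number of elements containing $z$. Apply~\eqref{eq:dual} with
\[
\xi_\nu:=|T|^{-1/2}\sum_{z\in\overline T\setminus\gamma}n_z^{-1}\lambda_z\quad\text{when }\phi_\nu=|T|^{-1/2}\1_T,
\]
and $\xi_\nu:=0$ otherwise.

In an interior cell, consider the elements at distances $0,2,4,\ldots$, less than $L$, along a shortest path from the center. Their closures are disjoint, and each provides an index in $N_\omega$ with $\langle\1,\phi_\nu\rangle^2\eqsim h_\omega^d$. Thus $\#N_\omega\ge L/2$, and $\varrho_\omega:=|\omega|^{-1}\sum_{\nu\in N_\omega}\langle\1,\phi_\nu\rangle^2\eqsim1$.
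\end{proof}

\begin{remark}
For $\ell=1$, (C) is the scaled nodal basis of~\cite{SvV22}. For $\ell>1$, the proof also applies to the nodal basis whenever its lumped masses are $\eqsim h_{T_\nu}^d$. This is not automatic: for $\ell=d=2$ the vertex functions have integral zero.
\end{remark}

\subsection{A two-level isometry}\label{sec:two}
Let $\mu$ be the measure with density $\varrho_\omega$ on each interior cell $\omega$, and density $1$ on the other cells. Let $W\subset L_2(\mu)$ be the space of functions that are in $\cP$ on each interior cell and vanish on the other cells, and let $\Pi$ be the orthogonal projector onto $W$. We first construct a transform on $W$.

The obvious way would be to merge cells repeatedly, as in~\cite{TW03}. The coarse functions then jump across cluster boundaries, which limits their stability. We use a smooth partition of unity instead. This destroys the isometry of the prolongations, and the purpose of this subsection is to restore it.

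Let $\delta\in(0,\frac14]$ and $t_k:=\delta^k$. \emph{In this subsection, all constants are independent of $\delta$.} Set $\Omega_0:=\Omega$ and $X_0:=\emptyset$. For $k\ge1$, let
\[
\Sigma_k:=\{x\in\overline\Omega:h(x)\le t_{k+1}\},\qquad \Omega_k:=\bigcup\{\omega:\dist(\omega,\Sigma_k)<t_k\},
\]
and let $X_k$ be a maximal subset of $\Sigma_k$ with mutual distances at least $t_k$. The sets $\Omega_k$ decrease, and they are empty for large $k$. Moreover,
\begin{equation}\label{eq:layers}
h\lesssim t_k\ \text{ on }\Omega_k,\qquad h>t_{k+2}\ \text{ on }\Omega\setminus\Omega_{k+1}\qquad(k\ge0).
\end{equation}
Let $k\geq1$ and $c:=2C_0+2$. By~\eqref{eq:cell}, the cells in $\Omega_k$ have diameter at most $2C_0t_k$. Each point of $\Omega_k$ is therefore within distance $ct_k$ of $X_k$. Conversely, $B(\alpha,t_k)\subset\Omega_k$ for $\alpha\in X_k$, where we ignore null sets.

Fix a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta(x)=1$ for $|x|\le1$, and $\zeta(x)=0$ for $|x|\ge2$. Fix also a smooth $\chi\ge\frac12$ on $\R$ with $\chi(z)=z$ for $z\ge1$. For $\alpha\in X_k$, set
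\[
\zeta_\alpha:=\zeta\Big(\frac{\cdot-\alpha}{ct_k}\Big),\qquad\eta_\alpha:=\zeta_\alpha\Big/\chi\Big(\sum_{\alpha'\in X_k}\zeta_{\alpha'}\Big).
\]
Then $\sum_\alpha\eta_\alpha=1$ on $\Omega_k$, $\eta_\alpha\gtrsim1$ on $B(\alpha,t_k)$, and $|\nabla^j\eta_\alpha|\lesssim t_k^{-j}$ for $j\le r$. We call $\alpha\in X_k$ \emph{interior} when $\dist(\alpha,\gamma)>4ct_k$.

Both the cells and the points of the $X_k$, the latter labelled by their level, will be called \emph{blocks}. They carry the measures
\[
\mu_\omega:=\1_\omega\mu,\qquad\mu_\alpha:=\eta_\alpha\1_{\Omega_k}\mu,
\]
and geometric statements about a block refer to the support of its measure. For a block $\beta$, let $\cP_\beta:=\cP$ when $\beta$ is interior, and $\cP_\beta:=\{0\}$ otherwise. We equip $\cP_\beta$ with the norm $\|\cdot\|_\beta$ of $L_2(\mu_\beta)$, and we fix an orthonormal basis for it. The orthogonal projector from $L_2(\mu_\beta)$ onto $\cP_\beta$ is denoted by $\Pi_\beta$. Define the orthogonal sums
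\[
V_k:=\bigoplus_{\alpha\in X_k}\cP_\alpha,\qquad Y_k:=\bigoplus_{\omega\subset\Omega_k\setminus\Omega_{k+1}}\cP_\omega,
\]
with norms denoted by $\|\cdot\|$. Note that $V_0=\{0\}$ and $W=\bigoplus_{k\geq0}Y_k$.

For $k\geq1$, let $I_k$ be the set of blocks that make up $V_{k+1}\oplus Y_k$. They have diameter at most $ct_k$, and
\begin{equation}\label{eq:measures}
\sum_{\beta\in I_k}\mu_\beta=\1_{\Omega_k}\mu=\sum_{\alpha\in X_k}\mu_\alpha.
\end{equation}
If $\beta\in I_k$ meets $\supp\eta_\alpha$ for some $\alpha\in X_k$, then $\beta$ lies within distance $3ct_k$ of $\alpha$. If this $\alpha$ is interior, then so is $\beta$, because its distance to $\gamma$ exceeds $ct_k\ge4ct_{k+1}$.

For $v=(v_\alpha)\in V_k$ and $f\in L_2(\Omega)$, we set
\[
E_kv:=\sum_{\alpha\in X_k}\eta_\alpha v_\alpha,\qquad\pi_kf:=(\Pi_\alpha f)_{\alpha\in X_k},
\]
\[
R_kf:=(\Pi_\beta f)_{\beta\in I_k}=\big(\pi_{k+1}f,\,\1_{\Omega_k\setminus\Omega_{k+1}}\Pi f\big).
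\]
By~\eqref{eq:measures}, $\|R_kf\|\le\|f\|_{L_2(\mu)}$.

We write $\alpha'\sim\alpha$ for points of $X_k$ with $|\alpha-\alpha'|\le5ct_k$. Since $X_k$ is $t_k$-separated, there is an integer $n\lesssim1$ with $\#\{\alpha':\alpha'\sim\alpha\}\dim\cP\le n$. The prolongation $R_kE_k$ is a contraction, and its defect is a sum of local forms of rank at most $n$.

\begin{lemma}\label{lem:defect}
There are positive semi-definite quadratic forms $Q^\alpha$ on $V_k$, one for each interior $\alpha\in X_k$, such that
\[
\|v\|^2=\|R_kE_kv\|^2+\sum_\alpha Q^\alpha(v).
\]
The form $Q^\alpha$ depends only on $(v_{\alpha'})_{\alpha'\sim\alpha}$, and
\begin{equation}\label{eq:defect}
Q^\alpha(v)\le\sum_{\alpha'\sim\alpha}\|v_{\alpha'}-q\|_{\alpha'}^2\qquad(q\in\cP).
\end{equation}
\end{lemma}
\begin{proof}
For $\beta\in I_k$, expand the square and use $\sum_{\alpha'}\eta_{\alpha'}=1$ on $\Omega_k$. This gives
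\[
Q_\beta(v):=\min_{q\in\cP_\beta}\sum_{\alpha'\in X_k}\int\eta_{\alpha'}(v_{\alpha'}-q)^2\,d\mu_\beta=\sum_{\alpha'\in X_k}\int\eta_{\alpha'}v_{\alpha'}^2\,d\mu_\beta-\|\Pi_\beta E_kv\|_\beta^2.
\]
So $Q_\beta$ is a positive semi-definite quadratic form, and~\eqref{eq:measures} shows that $\sum_\beta Q_\beta(v)=\|v\|^2-\|R_kE_kv\|^2$.

The form $Q_\beta$ vanishes unless $\beta$ meets $\supp\eta_\alpha$ for an interior $\alpha$. Assign each such $\beta$ to one such $\alpha$, and let $Q^\alpha$ be the sum of the forms assigned to $\alpha$. For these $\beta$ we have $\cP_\beta=\cP$, and only the $\alpha'\sim\alpha$ contribute to $Q_\beta$. Inserting the same $q$ in each minimum gives~\eqref{eq:defect}.
\end{proof}

Next we need room to store the defect. Near $\alpha$ the partition may be geometrically graded, and then it has only of order $|\log\delta|$ elements with sizes between $t_{k+1}$ and $t_k$. We therefore place bubbles in separated annuli around $\alpha$.

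\begin{lemma}\label{lem:bubbles}
Let $\delta\le\delta_0:=(12c)^{-3n}$. For each interior $\alpha\in X_k$, there is a $3n$-dimensional space $\Bb_\alpha\subset H^r$ such that every $b\in\Bb_\alpha$ satisfies
\begin{equation}\label{eq:bubble}
\|b\|_0+t_k^r\|b\|_r\lesssim\|R_kb\|.
\end{equation}
The support of $b$, and all blocks of $I_k$ that meet it, lie at distance less than $t_k/2$ from $\alpha$.
\end{lemma}
\begin{proof}
Let $\tau_i:=(12c)^{-i}t_k$, so that $\tau_i\ge t_{k+1}$ for $1\le i\le3n$. Since $\overline\Omega$ is connected and has diameter $2$, it contains a point $x_i$ with $|x_i-\alpha|=\tau_i$. The function $b_i:=\zeta(4(\cdot-x_i)/\tau_i)$ is supported in the annulus $\frac12\tau_i\le|x-\alpha|\le\frac32\tau_i$. Let $\Bb_\alpha$ be the span of the $b_i$.

On this annulus $h\le t_{k+1}+\frac32\tau_i\le\frac52\tau_i$. So a cell that meets it has diameter at most $\frac52C_0\tau_i$, whereas a block from $X_{k+1}$ has diameter at most $4c\tau_i$. Every block of $I_k$ that meets $\supp b_i$ thus lies within distance $5c\tau_i<\frac12\tau_{i-1}$ of $\alpha$. This proves the last claim. It also shows that no block meets two of the supports, so the $R_kb_i$ are mutually orthogonal.

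The blocks involved are interior, so their projectors preserve integrals. By~\eqref{eq:measures} and the Cauchy--Schwarz inequality,
\[
\tau_i^d\lesssim\int b_i\,d\mu=\sum_{\beta\in I_k}\int\Pi_\beta b_i\,d\mu_\beta\lesssim\tau_i^{d/2}\|R_kb_i\|.
\]
On the other hand, $\|b_i\|_0+\tau_i^r\|b_i\|_r\lesssim\tau_i^{d/2}$. Because $n\lesssim1$, and hence $\tau_i\eqsim t_k$, we obtain~\eqref{eq:bubble}.
\end{proof}

\begin{theorem}\label{thm:two}
There is a constant $C_*$, independent of $\tria$, $k\geq1$ and $\delta\le\delta_0$, and there are linear maps $F_k\colon V_k\to H^r$, with the following properties.
\begin{enumerate}
\item[(a)] The map $p_k:=R_kF_k$ is an isometry. For some Euclidean space $Z_k$, it extends to an orthogonal map $M_k\colon V_k\oplus Z_k\to V_{k+1}\oplus Y_k$. Up to a relabelling of coordinates, $M_k$ is a product of $\lesssim\#X_k$ orthogonal maps, each of which acts only on blocks in a set of diameter $\lesssim t_k$. Each column of $M_k$ is supported in such a set, which lies around $\alpha$ for a column that belongs to $\cP_\alpha$.
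\item[(b)] $\|F_kv\|_0+t_k^r\|F_kv\|_r\le C_*\|v\|$ for $v\in V_k$.
\item[(c)] The operator $K_kf:=F_k\pi_kf-\sum_{\alpha\in X_k}\eta_\alpha f$ maps $H^r$ into itself, and
\[
t_k^{-r}\|K_kf\|_0+\|K_kf\|_r\le C_*\|f\|_r.
\]
If $\gamma=\emptyset$, then $K_k$ vanishes on $\cP$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $b\in\Bb_\alpha$, the scalar product of $R_kb$ and $R_kE_kv$ depends only on $(v_{\alpha'})_{\alpha'\sim\alpha}$. The condition $R_kb\perp\ran R_kE_k$ therefore defines a subspace of $\Bb_\alpha$ of dimension at least $2n$. In it, choose $n$-dimensional subspaces $\Bb_\alpha'$ and $\Bb_\alpha''$ with $R_k\Bb_\alpha'\perp R_k\Bb''_\alpha$. Since $Q^\alpha$ has rank at most $n$, and $R_k$ is injective on $\Bb_\alpha$, there is a linear map $b_\alpha\colon V_k\to\Bb_\alpha'$ with
\[
\|R_kb_\alpha(v)\|^2=Q^\alpha(v).
\]
Like $Q^\alpha$, it depends only on $(v_{\alpha'})_{\alpha'\sim\alpha}$. We set $b_\alpha:=0$ for non-interior $\alpha$, and define
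\[
F_kv:=E_kv+\sum_{\alpha\in X_k}b_\alpha(v).
\]

(a) For different $\alpha$, the spaces $R_k\Bb_\alpha$ live on disjoint sets of blocks. Lemma~\ref{lem:defect} thus gives $\|p_kv\|^2=\|R_kE_kv\|^2+\sum_\alpha Q^\alpha(v)=\|v\|^2$.

Let $e_k$ be an isometry on $V_k$ that maps $\cP_\alpha$ into $R_k\Bb_\alpha''$ for each interior $\alpha$. By the same disjointness, $e_k$ extends to an orthogonal map $\bar e_k\colon V_k\oplus Z_k\to V_{k+1}\oplus Y_k$. For this, complete $e_k\cP_\alpha$ within the blocks that meet the supports of $\Bb_\alpha$, and leave all other coordinates unchanged. By construction, $\ran e_k\perp\ran p_k$. Hence $(p_k-e_k)/\sqrt2$ is an isometry, and
\[
M_k:=\big(\Id-(p_k-e_k)(p_k-e_k)^*\big)\bar e_k
\]
is orthogonal. From $(p_k-e_k)^*e_k=-\Id$ we get $M_k|_{V_k}=p_k$. The first factor of $M_k$ is the product of the commuting Householder reflections along the vectors $(p_k-e_k)v$, where $v$ runs over the basis of $V_k$. For $v\in\cP_\alpha$, this vector lives on blocks within distance $\lesssim t_k$ of $\alpha$. The remaining claims in (a) follow.

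(b) Use~\eqref{eq:inverse} for $\eta_\alpha v_\alpha$. For $b_\alpha(v)$, use~\eqref{eq:bubble}, and~\eqref{eq:defect} with $q=0$. Then sum the squares, noting that the supports have bounded overlap.

(c) We have
\[
K_kf=\sum_{\alpha\in X_k}f_\alpha,\qquad f_\alpha:=\eta_\alpha(\Pi_\alpha f-f)+b_\alpha(\pi_kf)\in H^r.
\]
Fix $\alpha$, and take $q$ from~\eqref{eq:BH} with $x=\alpha$ and $t=9ct_k$. Either $q=0$, or all $\alpha'\sim\alpha$ are interior. In both cases $q\in\cP_{\alpha'}$ for $\alpha'\sim\alpha$, so that
\[
\|\Pi_{\alpha'}f-q\|_{\alpha'}\le\|f-q\|_{\alpha'}\lesssim t_k^r\|f\|_{H^r(B(\alpha,Ct))}.
\]
Now estimate $\eta_\alpha(\Pi_\alpha f-q)$ by~\eqref{eq:inverse}, $\eta_\alpha(q-f)$ by~\eqref{eq:BH}, and $b_\alpha(\pi_kf)$ by~\eqref{eq:bubble} and~\eqref{eq:defect}. This yields
\[
t_k^{-r}\|f_\alpha\|_0+\|f_\alpha\|_r\lesssim\|f\|_{H^r(B(\alpha,Ct))}.
\]
Summing the squares proves the bound. If $\gamma=\emptyset$ and $f\in\cP$, then $\Pi_\alpha f=f$ and $Q^\alpha(\pi_kf)=0$ for all $\alpha$, so $K_kf=0$.
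\end{proof}

\subsection{The multi-level transform}
Because $C_*$ does not depend on $\delta$, and $\sigma<r$, we can fix $\delta\le\delta_0$ such that
\begin{equation}\label{eq:delta}
(1+C_*)\,\delta^{r-\sigma}\le\tfrac12.
\end{equation}
From here on, constants may depend on this $\delta$. In particular,~\eqref{eq:layers} gives $h\eqsim t_k$ on $\Omega_k\setminus\Omega_{k+1}$.

Set $Z_0:=V_1\oplus Y_0$ and $M_0:=\Id$. Given $z_k\in Z_k$ for $k\geq0$, define
\begin{equation}\label{eq:cascade}
v_0:=0,\qquad(v_{k+1},y_k):=M_k(v_k,z_k),\qquad y:=\sum_{k\ge0}y_k\in W.
\end{equation}
All spaces involved are trivial for large $k$, and $(z_k)_k\mapsto y$ is an orthogonal map from $\bigoplus_kZ_k$ onto $W$. We define
\[
\tn{y}^2:=\sum_{k\ge0}t_k^{-2\sigma}\|z_k\|^2.
\]
By~\eqref{eq:interp}, the discrete $K$- and $J$-methods of interpolation~\cite[Ch.~3]{BL76} give
\begin{align}
\sum_{k\ge0}t_k^{-2\sigma}\inf_{g\in H^r}\big(\|f-g\|_0+t_k^r\|g\|_r\big)^2&\lesssim\|f\|_\sigma^2,\label{eq:K}\\
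\Big\|\sum_{k\ge0}f_k\Big\|_\sigma^2&\lesssim\sum_{k\ge0}t_k^{-2\sigma}\big(\|f_k\|_0+t_k^r\|f_k\|_r\big)^2.\label{eq:J}
\end{align}

\begin{theorem}\label{thm:multi}
For $y\in W$ and $f\in H^\sigma$, the following holds.
\begin{enumerate}
\item[(a)] $\tn{y}\lesssim\|h^{-\sigma}y\|_0$.
\item[(b)] $\tn{\Pi f}\lesssim\|f\|_\sigma$.
\item[(c)] There is a $g\in H^\sigma$ with $\|g\|_\sigma+\|h^{-\sigma}(y-g)\|_0\lesssim\tn{y}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The map $(v_k,z_k,z_{k+1},\ldots)\mapsto\1_{\Omega_k}y$ is orthogonal, so $\|z_k\|\lesssim\|y\|_{L_2(\Omega_k)}$. It remains to note that $\sum_kt_k^{-2\sigma}\1_{\Omega_k}\lesssim h^{-2\sigma}$ by~\eqref{eq:layers}.

(b) Let $y=\Pi f$, first with $f\in H^r$. For $k\ge1$ we have $F_k\pi_kf=f+K_kf$ on $\Omega_k$, and hence $p_k\pi_kf=(\pi_{k+1}f,y_k)+R_kK_kf$. Subtracting this from~\eqref{eq:cascade} gives
\begin{equation}\label{eq:error}
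M_k(v_k-\pi_kf,\,z_k)=(v_{k+1}-\pi_{k+1}f,\,0)-R_kK_kf.
\end{equation}
Since $M_k$ is orthogonal, a downward induction shows that $\|v_k-\pi_kf\|$ and $\|z_k\|$ are both at most
\[
\sum_{l\ge k}\|R_lK_lf\|\lesssim t_k^r\|f\|_r.
\]
The bound $\|z_k\|\lesssim t_k^r\|f\|_r$ is trivial for $k=0$. For any $f\in L_2(\Omega)$, we also have $\|z_k\|\lesssim\|f\|_0$. As $z_k$ depends linearly on $f$, the claim follows from~\eqref{eq:K}.

(c) Set $\epsilon_j:=t_j^{-\sigma}\|z_j\|$. First suppose that $z_k=0$ for all $k\ne j$. Define
\[
g_k:=0\ \ (k\le j),\qquad g_{j+1}:=F_{j+1}v_{j+1},\qquad g_{k+1}:=g_k+K_{k+1}g_k\ \ (k>j).
\]
This sequence is eventually constant, and we call its limit $g$.

We claim that $g_k=F_kv_k$ on $\Omega_k$ for $k>j$. If this holds for some $k$, then $(v_{k+1},y_k)=p_kv_k=R_kg_k$. So $v_{k+1}=\pi_{k+1}g_k$, and on $\Omega_{k+1}$ we obtain $F_{k+1}v_{k+1}=g_k+K_{k+1}g_k=g_{k+1}$. This proves the claim, and it also shows that
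\begin{equation}\label{eq:local}
y=\Pi g_k\quad\text{on }\Omega_k\setminus\Omega_{k+1}\qquad(k>j).
\end{equation}

Theorem~\ref{thm:two}(b) and (c) give $\|g_k\|_r\lesssim(1+C_*)^{k-j}t_j^{-r}\|z_j\|$. Writing $f_k:=g_k-g_{k-1}$, we infer from~\eqref{eq:delta} and the same two estimates that
\begin{equation}\label{eq:decay}
t_k^{r-\sigma}\|g_k\|_r+t_k^{-\sigma}\big(\|f_k\|_0+t_k^r\|f_k\|_r\big)\lesssim2^{j-k}\epsilon_j\qquad(k>j).
\end{equation}
The cells in $\Omega_k\setminus\Omega_{k+1}$ have diameter $\lesssim t_k$ and measure $\eqsim t_k^d$. Applying~\eqref{eq:BH} to each of them shows that $\|g_k-\Pi g_k\|_{L_2(\Omega_k\setminus\Omega_{k+1})}\lesssim t_k^r\|g_k\|_r$ for $k>j$. We combine this with~\eqref{eq:local},~\eqref{eq:decay} and $g-g_k=\sum_{l>k}f_l$. For $k\le j$, we only use $\|y\|_0+\|g\|_0\lesssim\|z_j\|$. The result is
\begin{equation}\label{eq:residual}
t_k^{-\sigma}\|y-g\|_{L_2(\Omega_k\setminus\Omega_{k+1})}\lesssim
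\begin{cases}2^{j-k}\epsilon_j&(k>j),\\ \delta^{\sigma(j-k)}\epsilon_j&(k\le j).\end{cases}
\end{equation}

For general $y$, add the functions $f_k$ and $g$ obtained for the separate levels $j$. The factors in~\eqref{eq:decay} and~\eqref{eq:residual} are summable in $k-j$. Young's inequality for convolutions and~\eqref{eq:J} therefore give
\[
\|g\|_\sigma^2+\|h^{-\sigma}(y-g)\|_0^2\lesssim\sum_j\epsilon_j^2=\tn{y}^2.\qedhere
\]
\end{proof}

\subsection{The transform on $\Ss_\tria$}
For an interior cell $\omega$, (A3) says that $q\mapsto(\langle q,\phi_\nu\rangle)_{\nu\in N_\omega}$ is an isometry from $\cP_{m-1}\subseteq\cP_\omega$ into $\R^{N_\omega}$. It also guarantees that this map extends to an isometry on $\cP_\omega$. Together these extensions form an isometry $J\colon W\to\R^N$ that acts cell by cell.

We now define the orthogonal matrix $\bm U_\tria$ through its columns. To each column we attach a length scale, which is the corresponding entry of the diagonal matrix $\bm\Lambda_\tria$. The columns are of two kinds:
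\begin{itemize}
\item the vectors $Jy$, where $y$ results from~\eqref{eq:cascade} with a single coordinate vector of some $Z_k$ as input, with length scale $t_k$;
\item for each cell $\omega$, an orthonormal basis of the orthogonal complement of $J\cP_\omega$ in $\R^{N_\omega}$, with length scale $h_\omega$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\Phi$ satisfy {\rm(A1)--(A3)}.
\begin{enumerate}
\item[(a)] The matrix $\bm U_\tria$ is a product of $\mathcal O(\#\tria)$ Givens rotations and a signed permutation.
\item[(b)] Uniformly in $\tria\in\bbT$ and $s\in[-\sigma,0]$,
\begin{equation}\label{eq:main}
\|\bm u^\top\Phi\|_s\eqsim|\bm\Lambda_\tria^{-s}\bm U_\tria^\top\bm u|\qquad(\bm u\in\R^N).
\end{equation}
If $\Phi$ is $m$-local, then this holds uniformly in $s\in[-\sigma,\sigma]$.
\item[(c)] The basis $\Psi:=\bm U_\tria^\top\Phi$ of $\Ss_\tria$ satisfies $\diam\supp\psi_i\lesssim(\bm\Lambda_\tria)_{ii}$. If $\gamma=\emptyset$, then all but boundedly many $\psi_i$ are orthogonal to $\cP_{m-1}$.
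\end{enumerate}
\end{theorem}
\begin{proof}
(a) A set of diameter $\lesssim t_k$ contains boundedly many blocks of $I_k$. By Theorem~\ref{thm:two}(a), $M_k$ thus consists of $\lesssim\#X_k$ orthogonal maps that each act on boundedly many coordinates. Completing $J$ adds one such map per cell. Each of these maps is a bounded product of Givens rotations and sign changes, and all sign changes and relabellings can be collected in one factor. For $\alpha\in X_k$, the sets $B(\alpha,t_k/2)$ are disjoint, and $h\le t_k$ on them. Hence
\[
\sum_k\#X_k\lesssim\sum_kt_k^{-d}\,|\{h\le t_k\}|\lesssim\int_\Omega h^{-d}\eqsim\#\tria.
\]

(b) Write $|\bm u|_s:=|\bm\Lambda_\tria^{-s}\bm U_\tria^\top\bm u|$. From the definition of the columns and Theorem~\ref{thm:multi}(a), we have
\begin{equation}\label{eq:discrete}
|\bm u|_\sigma\eqsim\tn{J^*\bm u}+|\bm h^{-\sigma}(\Id-JJ^*)\bm u|\lesssim|\bm h^{-\sigma}\bm u|.
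\end{equation}
For $\Xi\in\{\Phi,\widetilde\Phi\}$ and $0\le s\le\sigma$, we will show that
\begin{align}
|\langle v,\Xi\rangle|_s&\lesssim\|v\|_s&&(v\in H^s),\label{eq:analysis}\\
\|\bm u^\top\Xi\|_s&\lesssim|\bm u|_s&&(\bm u\in\R^N),\quad\text{if $\Xi$ is $m$-local}.\label{eq:synthesis}
\end{align}
For $s=0$ both follow from locality. By interpolation, it suffices to treat $s=\sigma$.

The $\nu$th entry of $\langle v,\Xi\rangle-J\Pi v$ is bounded by a multiple of the $L_2$-norm of $v$ on a patch around $T_\nu$. Away from $\gamma$, it vanishes for $v\in\cP_{m-1}$. For the other indices we enlarge the patch until it has a face in $\gamma$. Then~\eqref{eq:BHpatch} gives
\[
|\bm h^{-k}(\langle v,\Xi\rangle-J\Pi v)|\lesssim\|v\|_k
\]
for $k=m$. This bound also holds for $k=0$, and so for $k=\sigma$. Now~\eqref{eq:analysis} follows from~\eqref{eq:discrete} and Theorem~\ref{thm:multi}(b).

Next let $\Xi$ be $m$-local. Interpolation between the orders $0$ and $m$ gives $\|\bm w^\top\Xi\|_\sigma\lesssim|\bm h^{-\sigma}\bm w|$ for $\bm w\in\R^N$. The operator $Sg:=(J\Pi g)^\top\Xi$ satisfies $\|Sg\|_{H^k(T)}\lesssim h_T^{-k}\|g\|_{L_2(P)}$ for $k\in\{0,m\}$ and a patch $P$ around $T$. By (A2), it reproduces $\cP_{m-1}$ away from $\gamma$. Writing $Sg-g=S(g-q)-(g-q)$ on $T$, with $q$ from~\eqref{eq:BHpatch}, we see that $S$ is uniformly bounded on $H^m$. It is uniformly bounded on $L_2(\Omega)$ as well, and hence on $H^\sigma$.

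Given $\bm u$, take $g$ from Theorem~\ref{thm:multi}(c) for $y:=J^*\bm u$, and set
\[
\bm w:=\bm u-J\Pi g=(\Id-JJ^*)\bm u+J\Pi(y-g).
\]
Then $\|g\|_\sigma+|\bm h^{-\sigma}\bm w|\lesssim|\bm u|_\sigma$. Since $\bm u^\top\Xi=Sg+\bm w^\top\Xi$, we obtain~\eqref{eq:synthesis}.

To conclude, let $u=\bm u^\top\Phi$ and $0\le s\le\sigma$. The norms $|\cdot|_s$ and $|\cdot|_{-s}$ are dual to each other. For $v\in H^s$ and $\bm v\in\R^N$, we have
\[
\langle u,v\rangle=\bm u^\top\langle v,\Phi\rangle\lesssim|\bm u|_{-s}\|v\|_s,\qquad\bm u^\top\bm v=\langle u,\bm v^\top\widetilde\Phi\rangle\lesssim\|u\|_{-s}|\bm v|_s.
\]
Thus $\|u\|_{-s}\eqsim|\bm u|_{-s}$. If $\Phi$ is $m$-local, then also
\[
\|u\|_s\lesssim|\bm u|_s=|\langle u,\widetilde\Phi\rangle|_s\lesssim\|u\|_s.
\]

(c) For columns of the second kind, the bound on the support is clear. For an input in $Z_j$, step $k\ge j$ of~\eqref{eq:cascade} enlarges the support by $\lesssim t_k$. So $\diam\supp y\lesssim t_j$, and $\supp y\subset\overline{\Omega_j}$, where $h\lesssim t_j$. This gives the bound for columns of the first kind.

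Let $\gamma=\emptyset$ and $q\in\cP_{m-1}$. Then $\langle q,\Psi\rangle=\bm U_\tria^\top Jq$. Since $K_kq=0$,~\eqref{eq:error} shows that only the entries belonging to $Z_0$ can be nonzero. Finally, $\dim Z_0\lesssim1$ by~\eqref{eq:layers}.
\end{proof}

Lemma~\ref{lem:examples} and Theorem~\ref{thm:main} together prove~\eqref{eq:goal}. For preconditioning, they have the following consequence.

\begin{corollary}\label{cor}
Consider the basis {\rm(C)} with $s_1,\ldots,s_p\in[-1,1]$, or the basis {\rm(D)} with $s_1,\ldots,s_p\in[-1,0]$. Let $\varepsilon_1,\ldots,\varepsilon_p>0$, and let $\bm A_\tria$ be symmetric with $\bm u^\top\bm A_\tria\bm u\eqsim\sum_i\varepsilon_i\|\bm u^\top\Phi\|_{s_i}^2$. Then
\[
\bm G_\tria:=\bm U_\tria\Big(\sum_i\varepsilon_i\bm\Lambda_\tria^{-2s_i}\Big)^{-1}\bm U_\tria^\top
\]
satisfies $\bm G_\tria\eqsim\bm A_\tria^{-1}$, uniformly in $\tria$, the $s_i$ and the $\varepsilon_i$. Given its diagonal factor, $\bm G_\tria$ is applied in $\mathcal O(\#\tria)$ operations.
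\end{corollary}

\subsubsection{Implementation}
Let $\bm D_\tria:=\diag(\langle\1,\varphi_\nu\rangle)$ be the lumped mass matrix. For a symmetric, bounded and coercive operator on $H^s$, discretized in the unscaled basis $\{\varphi_\nu\}$, the preconditioner reads
\[
\bm D_\tria^{-1/2}\,\bm U_\tria\,\bm\Lambda_\tria^{2s}\,\bm U_\tria^\top\,\bm D_\tria^{-1/2}.
\]
The matrix $\bm U_\tria$ is applied through the recursion~\eqref{eq:cascade} followed by the cell-wise maps, and its transpose by reversing these steps. It does not depend on the operator. Once the cells, the sets $X_k$ and the local integrals are available, its factors are found from $\mathcal O(\#\tria)$ linear algebra problems of bounded size. We do not analyze the cost of computing these data.

\section{Manifold case}\label{sec:manifold}
Let $\Gamma\subset\R^{d'}$ be a compact connected $d$-dimensional Lipschitz manifold, with or without boundary, and let $\gamma\in\{\emptyset,\partial\Gamma\}$. We take $m=1$, and define $H^s$ for $|s|\le1$ as before, using the surface measure.

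Let $\bbT$ be a family of conforming partitions of $\Gamma$ into panels. Each panel $T$ is the image of a reference simplex, scaled by $h_T$, under a uniformly bi-Lipschitz map. On common faces these maps agree up to an affine bijection. For $d=1$, adjacent panels are assumed to have comparable sizes. Piecewise polynomials, and the bases (C) and (D), are defined through these maps.

\begin{theorem}\label{thm:manifold}
Fix $\sigma\in(0,1)$. For the bases {\rm(C)} and {\rm(D)} on $\Gamma$, there are matrices $\bm U_\tria$ and $\bm\Lambda_\tria$ with the properties of Theorem~\ref{thm:main}. In particular,~\eqref{eq:main} holds for $|s|\le\sigma$ in case {\rm(C)}, and for $-\sigma\le s\le0$ in case {\rm(D)}.

If $\Gamma$ is bi-Lipschitz equivalent to a compact real analytic submanifold without boundary of some Euclidean space, then $\sigma=1$ is allowed as well.
\end{theorem}
\begin{proof}
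On $\Gamma$, the geodesic and Euclidean distances are equivalent, and patches are connected through faces. So the properties of $h$, the estimate~\eqref{eq:BHpatch} with $m=1$, and Lemma~\ref{lem:examples} remain valid. Beyond these, Sect.~\ref{sec:domain} uses the geometry only through connectedness and~\eqref{eq:interp}--\eqref{eq:BH}. We verify the latter for suitable $r$ and $\cP$.

For $\sigma<1$, take $r:=1$ and $\cP:=\cP_0$. Then~\eqref{eq:interp} is the equivalence of real and complex interpolation of Hilbert spaces. The volume estimate in~\eqref{eq:inverse} follows from a finite atlas of bi-Lipschitz charts, and it implies the second estimate for constant $q$. The Poincar\'e and Friedrichs inequalities in these charts give~\eqref{eq:BH}.

For $\sigma=1$, transport the partitions and the surface measure to the analytic manifold $\mathcal M$. This preserves $L_2$, $H^1$ and shape regularity. The transported measure has a density that is bounded above and below, and no smoothness of the density of $\mu$ was used. Take $r:=2$ and $H^2:=H^2(\mathcal M)$, so that~\eqref{eq:interp} holds. Let $\cP$ consist of the restrictions to $\mathcal M$ of the affine functions on the ambient space. Near $x$, use graph coordinates over the tangent space. All affine functions of these coordinates belong to $\cP$, which gives~\eqref{eq:BH}.

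It remains to prove the second estimate in~\eqref{eq:inverse}. Fix a norm $\|\cdot\|_\cP$. By analyticity and connectedness, no nonzero $q\in\cP$ vanishes to infinite order at a point. By compactness of $\mathcal M$ and of the unit sphere of $\cP$, there is thus a $j\geq1$ with the following property. At every $x$, the Taylor polynomial $q_j$ of degree $j$ of $q$ has a coefficient of size $\gtrsim\|q\|_\cP$. For small $t$, it follows that
\[
\|q_j\|_{L_2(B(x,t))}\gtrsim t^{j+d/2}\|q\|_\cP,\qquad\sum_{k=0}^2t^k\|q-q_j\|_{H^k(B(x,Ct))}\lesssim t^{j+1+d/2}\|q\|_\cP.
\]
Below some fixed value of $t$, the estimate for $q$ therefore follows from the one for the polynomial $q_j$. Above that value, it follows from $\|q\|_{L_2(B(x,t))}\gtrsim\|q\|_\cP$.
\end{proof}

\begin{remark}
Let $\Gamma$ be the connected boundary of a Lipschitz domain in $\R^3$, and take $\sigma=\frac12$. For the Single Layer operator of the Laplacian, discretized in the basis $\{|T|^{-1/2}\1_T\}$, the matrix $\bm U_\tria\bm\Lambda_\tria\bm U_\tria^\top$ with $\bm\Lambda_\tria$ and $\bm U_\tria$ from case (D) is uniformly spectrally equivalent to the stiffness matrix. So $\bm U_\tria\bm\Lambda_\tria^{-1}\bm U_\tria^\top$ is a uniform preconditioner of linear cost. Case (C) does the same for the Hypersingular operator, after the usual rank one stabilization. Here $\cP$ consists of the constants, so the construction needs only distances and integrals on $\Gamma$, and no global parametrization.
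\end{remark}

\section{Operators of higher order}\label{sec:higher}
We return to a polytope $\Omega$, now with $\gamma=\emptyset$ and any $m\ge1$. Let $\cP_{m-1}\subset\Ss_\tria\subset H^m(\Omega)$. Assume that $\Ss_\tria$ has an $m$-local basis $\Phi$ with an $m$-local biorthogonal collection $\Theta$. For $q\in\cP_{m-1}$, let
\[
\bm a(q):=\langle q,\Theta\rangle,\qquad\bm b(q):=\langle q,\Phi\rangle
\]
be the vectors of its coefficients and of its moments. Property (A2) asks that they coincide. For $m=1$, this is what scaling by the lumped masses achieves. For $m>1$ we use a local change of basis. A related device for univariate splines is given by the approximate duals of~\cite{CHS04}.

Let $N(T)$ be the set of $\nu$ for which $T_\nu$ is within a fixed graph distance of $T$. We take this distance so large that $N(T)$ contains all $\nu$ for which $\phi_\nu$ or $\theta_\nu$ does not vanish on $T$. Then $\|q\|_{L_2(T)}\lesssim|\bm a(q)|_{N(T)}|$. We assume that the moments satisfy the same bound:
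\begin{equation}\label{eq:moment}
\|q\|_{L_2(T)}\lesssim\big|\bm b(q)|_{N(T)}\big|\qquad(T\in\tria,\ q\in\cP_{m-1}).
\end{equation}

\begin{remark}
The moment condition~\eqref{eq:moment} holds in each of the following two situations.

First, suppose that $\Ss_\tria$ contains $b_T^m\cP_{m-1}$ for all $T$, where $b_T$ is the element bubble. The function $u:=b_T^mq$ has its coefficients in $N(T)$, and
\[
\|q\|_{L_2(T)}^2\lesssim\langle u,q\rangle\lesssim\|q\|_{L_2(T)}\big|\bm b(q)|_{N(T)}\big|.
\]
For $m=d=2$, this covers the Argyris elements of degree at least $7$, whatever the grading.

Second, suppose that the partitions are quasi-uniform. Let $x\in T$, $t=\kappa h_T\le1$ with $\kappa\geq1$, $f:=\zeta((\cdot-x)/t)q$, and $u:=\langle f,\Theta\rangle^\top\Phi$. Then $u$ is supported within distance $\lesssim t$ of $x$, and $\|f-u\|_0\lesssim h_T\|\nabla f\|_0\lesssim\kappa^{-1}\|q\|_{L_2(B(x,t))}$. For a sufficiently large fixed $\kappa$, we get $\langle u,q\rangle\gtrsim\|q\|_{L_2(B(x,t))}^2$. After enlarging $N(T)$,~\eqref{eq:moment} follows as before. If $\kappa h_T>1$, then $\#\tria\lesssim1$ and one takes $u:=q$.
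\end{remark}

We call a matrix \emph{local} when its entries are uniformly bounded, and vanish unless $T_\nu$ and $T_{\nu'}$ are within a fixed graph distance.

\begin{theorem}\label{thm:higher}
Under the assumptions of this section, including~\eqref{eq:moment}, there is a local matrix $\bm C_\tria$ with a local inverse such that
\[
\|\bm u^\top\Phi\|_s\eqsim|\bm\Lambda_\tria^{-s}\bm U_\tria^\top\bm C_\tria^{-1}\bm u|\qquad(\bm u\in\R^N,\ |s|\le m).
\]
Here $\bm U_\tria$ and $\bm\Lambda_\tria$ are the matrices of Theorem~\ref{thm:main} for the basis $\bm C_\tria^\top\Phi$.
\end{theorem}
\begin{proof}
We construct $\bm C_\tria$ such that $\bm C_\tria^\top\Phi$ satisfies (A1)--(A3). Each cell contains a shortest path of length $L$. For a sufficiently large fixed $L$, each $N_\omega$ therefore contains $\dim\cP\geq2$ disjoint sets $N(T)$ with $T\subset\omega$. These sets are non-empty, so $\#N_\omega\ge\dim\cP$. Call two of them $N_\omega^+$ and $N_\omega^-$.

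Let $\bm I_\omega$ be the coordinate projector onto $N_\omega$. For $q,q'\in\cP_{m-1}$, set
\[
f_{\omega\omega'}(q,q'):=\int_\omega q'\,\big(\bm I_{\omega'}\bm a(q)\big)^\top\Phi.
\]
This form vanishes unless the two cells are within a fixed graph distance. It is bounded by a multiple of $\|q\|_{L_2(\omega')}\|q'\|_{L_2(\omega)}$, and
\begin{equation}\label{eq:sums}
\sum_{\omega'}f_{\omega\omega'}(q,q')=\int_\omega qq',\qquad\sum_{\omega'}f_{\omega'\omega}(q,q')=\bm b(q')^\top\bm I_\omega\bm a(q).
\end{equation}

The maps $q\mapsto\bm a(q)|_{N^-_{\omega'}}$ and $q'\mapsto\bm b(q')|_{N^+_\omega}$ have uniformly bounded left inverses, the latter by~\eqref{eq:moment}. So for $\omega\ne\omega'$ there is a uniformly bounded matrix $\bm X_{\omega\omega'}$, with nonzero entries only in $N_\omega^+\times N_{\omega'}^-$, such that
\[
\bm b(q')^\top\bm X_{\omega\omega'}\bm a(q)=f_{\omega\omega'}(q,q').
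\]
We take $\bm X_{\omega\omega'}=0$ when $f_{\omega\omega'}=0$, so that $\bm X:=\sum_{\omega\ne\omega'}\bm X_{\omega\omega'}$ is local. Its row and column index sets are disjoint, whence $\bm X\bm I_\omega\bm X=0$ and $(\Id+\bm X)^{-1}=\Id-\bm X$. By~\eqref{eq:sums},
\begin{equation}\label{eq:flux}
\begin{split}
&\bm b(q')^\top(\Id-\bm X)\bm I_\omega(\Id+\bm X)\bm a(q)\\
&\qquad=\bm b(q')^\top\bm I_\omega\bm a(q)+\sum_{\omega'\ne\omega}\big(f_{\omega\omega'}-f_{\omega'\omega}\big)(q,q')=\int_\omega qq'.
\end{split}
\end{equation}

Let $(q_i)$ be an $L_2(\omega)$-orthonormal basis of $\cP_{m-1}$. Let $\bm a_\omega$ and $\bm b_\omega$ be the matrices whose columns are the restrictions to $N_\omega$ of $(\Id+\bm X)\bm a(q_i)$ and $(\Id-\bm X^\top)\bm b(q_i)$, respectively. They are uniformly bounded, and~\eqref{eq:flux} reads $\bm b_\omega^\top\bm a_\omega=\Id$. Let the columns of $\bm z_\omega$ be an orthonormal basis of $\ker\bm b_\omega^\top$. Then the matrices
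\[
\bm H_\omega:=\begin{bmatrix}\bm a_\omega&\bm z_\omega\end{bmatrix},\qquad\bm H_\omega^{-1}=\begin{bmatrix}\bm b_\omega^\top\\ \bm z_\omega^\top(\Id-\bm a_\omega\bm b_\omega^\top)\end{bmatrix}
\]
are uniformly bounded, and
\[
\bm H_\omega^{-1}\bm a_\omega=\begin{bmatrix}\Id\\0\end{bmatrix}=\bm H_\omega^\top\bm b_\omega.
\]

Set $\bm C_\tria:=(\Id-\bm X)\diag(\bm H_\omega)$. This matrix and its inverse are local. So $\bm C_\tria^\top\Phi$ and $\bm C_\tria^{-1}\Theta$ are $m$-local and biorthogonal. In the new basis, $q$ has coefficients $\bm C_\tria^{-1}\bm a(q)$ and moments $\bm C_\tria^\top\bm b(q)$. On $N_\omega$, both vectors consist of the numbers $\int_\omega qq_i$ followed by zeros. This proves the first identity in (A2), and (A3) with $\varrho_\omega=1$. Formula~\eqref{eq:dual}, with the new basis as $\Xi$, supplies the remaining parts of (A1) and (A2). An application of Theorem~\ref{thm:main} completes the proof.
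\end{proof}

For the Gram matrices $\bm A_s$ of $\Phi$, Theorem~\ref{thm:higher} implies that
\[
\bm A_s^{-1}\eqsim(\bm C_\tria\bm C_\tria^\top)\,\bm A_{-s}\,(\bm C_\tria\bm C_\tria^\top)\qquad(|s|\le m).
\]
Under~\eqref{eq:moment}, operator preconditioning on a single ansatz space thus extends beyond $|s|=1$. The sparse matrix $\bm C_\tria\bm C_\tria^\top$ takes the place of the inverse lumped mass matrix.

\section{Conclusion}
On conforming, uniformly shape regular partitions of a Lipschitz polytope, one orthogonal transform of linear cost diagonalizes, up to uniform spectral equivalence, the scaled $H^s$-Gram matrices of continuous elements of fixed degree for all $|s|\le1$. This implies the uniformity of the preconditioner of~\cite{SvV22}, and it removes the need for an opposite order operator. On compact connected Lipschitz manifolds, the result includes $s=\pm\frac12$, and also $s=-\frac12$ for piecewise constants.

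The results are asymptotic. Our proof takes a very small ratio $\delta$ between consecutive scales, so its bounds on the cost and on the condition numbers are far too large for practical use. We have not performed numerical experiments, and we do not know whether a moderate ratio suffices. Mixed boundary conditions, and the endpoints $s=\pm1$ on general Lipschitz manifolds, are not covered.

\end{document}
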